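# The price of a large fidelity weight in TVL1-L2 reconstruction from noisy partial Fourier data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang and Yin observed that their reconstructions from partial Fourier data stay accurate when the fidelity weight λ is made arbitrarily large. We determine how far this observation extends. We consider real images with N pixels on a dyadic periodic grid, isotropic total variation plus a Haar ℓ₁ term of any fixed weight, and m conjugate symmetric Fourier samples with white Gaussian noise of level σ. If a nonconstant image satisfies a stability inequality of null space type with constant κ, a tuned λ gives error O(κσ√m). For large N and every order of magnitude of m between N^ε and N^(1−ε), we construct a mask and a stable eight-pixel image for which every sufficiently large λ gives an error larger by a factor of at least c_ε min{√m, √(N/m)}. Conversely, for every mask and every stable image, the error for large λ exceeds κσ√m by a factor of at most C min{√m, √(N/m) ln N}. Each bound holds with probability at least 0.99. The worst-case loss is thus determined up to a constant for N^ε ≤ m ≤ √N, and up to one logarithm for √N ≤ m ≤ N^(1−ε).**

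***Index Terms*—compressive sensing, total variation, Haar wavelets, partial Fourier data, noise-blind recovery, lower bounds.**

## I. Introduction

Suppose that $m$ Fourier coefficients of a real image $\bar u$ with $N$ pixels are measured with noise, and collected in a vector $f_p$. Yang, Zhang and Yin [16] reconstruct $\bar u$ from the TVL1-L2 model

$$\min_u\ \sum_x\|D_xu\|+\tau\|\Psi^\top u\|_1+\frac\lambda2\|\mathcal F_pu-f_p\|^2. \tag{1}$$

Here $D_xu$ is the discrete gradient at pixel $x$, $\Psi$ is a wavelet basis, and $\mathcal F_p$ is the partial Fourier transform. Their algorithm, RecPF, solves a quadratic penalty approximation of (1) with a large penalty parameter $\beta$.

One of their experimental findings is that $\lambda$ needs little tuning. On noisy data with $\tau=0$, the relative error was 4.48% for $\lambda=10^3$ and 4.89% for $\lambda=10^{10}$. They explain this through the linear system solved in each iteration, which has a regular limit as $\lambda\to\infty$. That explanation applies to every sampling mask. It does not, however, say whether an image that fits the noise exactly is close to $\bar u$. This is the question we study.

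### A. Decoders that ignore the noise level

Wojtaszczyk [15] used the quotient property to show that equality constrained $\ell_1$ minimization tolerates unknown noise when the sensing matrix is Gaussian. Extensions and sharp rates for random designs appear in [5], [12], [14]. Barzilai and Shamir [2] give a random design with independent sub-Gaussian entries for which the risk of fitting pure noise diverges.

The closest work on Fourier data is that of Brugiapaglia and Adcock [4]. Under the restricted isometry property of order $2s$, their bound for basis pursuit exceeds the bound for a known noise level by a factor $\sqrt{m/s}$. This factor is polylogarithmic for uniformly random masks, but it can be of order $\sqrt m$ for structured ones. They also prove that their estimate of the quotient is optimal. However, the quotient is a supremum over all noise vectors, and it enters only an upper bound. Their result therefore leaves open whether white noise can really cause a polynomial loss.

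### B. Large weights in the TVL1-L2 model

Our main contribution is an example in which it does. Let $\kappa$ be the stability constant defined in Section II, so that a tuned weight gives error $O(\kappa\sigma\sqrt m)$. For $N^\epsilon\le m\le N^{1-\epsilon}$, with $m$ prescribed up to a constant factor and $N$ large, we construct a mask and an image for which a large weight multiplies this error by at least

$$c_\epsilon\min\{\sqrt m,\sqrt{N/m}\}. \tag{2}$$

At $m\asymp\sqrt N$, a detail that the tuned model recovers with relative error $O(N^{-1/4})$ loses 99% of its strength when $\lambda$ is large. We also show that no stable pair of mask and image does worse than (2), except for a possible factor $\ln N$ in the second term. Both results hold for (1) and for its penalty approximation with large $\beta$.

The mask in the example has two parts. A Cartesian lattice carries most of the samples and is blind to the detail. A few small patches determine the detail stably. The noise on the lattice must be fitted, but it can be moved among its aliases at little cost. The minimizer can therefore replace the detail by its point spread pattern and pile the noise on top of that pattern. On an empty background the pattern costs more than the detail, but under the noise its cost is of second order. A related loss of signal to aliases was described for minimum $\ell_2$-norm interpolation in [13]. There it occurs without noise, whereas here the noise causes it.

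### C. Notation

Pixels and frequencies are indexed by $\mathbb Z_n^2$, where $n\ge4$ is a power of two and $N=n^2$. For $y\in\mathbb Z_n$, $|y|$ is the distance from $y$ to $n\mathbb Z$. The norm $\|\cdot\|$ is Euclidean. The periodic forward differences are $D^{(1)}$ and $D^{(2)}$, and $D_xu\in\mathbb R^2$ holds their values at $x$. The columns of $\Psi$ form the Haar basis. This consists of the constant $1/n$ and, for each dyadic square of side $2^j\ge2$, three wavelets equal to $\pm2^{-j}$ on its quadrants.

A *mask* is a set of frequencies $\Omega=-\Omega$ with $m\ge1$ elements, and $\mathcal F_p$ consists of the corresponding rows of the unitary Fourier matrix. Then $\Pi=\mathcal F_p^*\mathcal F_p$ is a real orthogonal projection of rank $m$. The data are

$$f_p=\mathcal F_p(\bar u+\xi),\qquad \xi\sim\mathcal N(0,\sigma^2I_N),\quad\sigma>0.$$

The weight $\tau\ge0$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and may change between occurrences.

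Let $H=(\tau\Psi^\top;D^{(1)};D^{(2)})$. A vector $v\in\mathbb R^{3N}$ is divided into $2N$ *blocks* $v_i$: one scalar for each Haar function and one pair for each pixel. We write $\|v\|_{2,1}=\sum_i\|v_i\|$, and $v_S$ for $v$ with the blocks outside $S$ set to zero. The regularizer in (1) is $R(u)=\|Hu\|_{2,1}$. Since $\|H\|^2\le8+\tau^2$,

$$R(u)\le\Lambda\|u\|,\qquad\Lambda=\sqrt{2N(8+\tau^2)}. \tag{3}$$

We measure errors by $\|H(u-\bar u)\|$. For $\tau>0$ this is equivalent to $\|u-\bar u\|$, and for $\tau=0$ it is the error in the gradient.

### D. Organization

Section II defines stability and gives the basic estimates. Section III presents the example and the matching upper bound, and Section IV concludes. The longer proofs are in the appendices.

## II. Basic estimates and stability

### A. The penalized problem

Eliminating the auxiliary variables from the penalty problem of [16] gives

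$$\min_u\ J(Hu)+\frac\lambda2\|\Pi(u-\bar u-\xi)\|^2,\qquad J(v)=\sum_i\rho_i(v_i), \tag{4}$$

where $\rho_i(y)=\min_w\{\|w\|+\frac{\beta_i}2\|w-y\|^2\}$. Here $\beta_i=\beta$ on gradient blocks and $\beta_i=\beta/\tau^2$ on Haar blocks, and $\rho_i=\|\cdot\|$ when $\beta_i=\infty$. Thus $\beta=\infty$ gives (1). The value $\lambda=\infty$ imposes the data as a constraint.

Each $\rho_i$ is nonnegative, even, convex and 1-Lipschitz, and

$$\|y\|-\eta\le\rho_i(y)\le\|y\|,\qquad\eta=\max\{1,\tau^2\}/(2\beta). \tag{5}$$

By a *solution* we mean any minimizer of (4). In probability statements, all quantities other than $\xi$ are fixed in advance.

### B. Stability and a tuned weight

Let $\mathcal P=\operatorname{diag}(\Psi^\top\Pi\Psi,\Pi,\Pi)$. This orthogonal projection keeps the sampled frequencies of each of the three parts of $v$, and $\mathcal PH=H\Pi$.

*Definition:* The pair $(\Omega,\bar u)$ is *$\kappa$-stable* if $\bar u$ is nonconstant and there is $\gamma>0$ such that

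$$\|d\|\le\gamma\big(\|H\bar u+d\|_{2,1}-\|H\bar u\|_{2,1}\big)+\kappa\|\mathcal Pd\|\quad\text{for all }d\in\mathbb R^{3N}. \tag{6}$$

This is the block form of the inequality usually derived from the robust null space property [7, Theorem 4.25]. We require it only at $\bar u$. It implies that equality constrained recovery from noiseless data has zero error.

*Proposition 1:* If (6) holds and $\bar u$ is nonconstant, then $\kappa\ge(1+\gamma)\sqrt{N/m}$.

*Proof:* Let $-d$ be one nonzero gradient block of $H\bar u$. The bracket in (6) equals $-\|d\|$, and $\|\mathcal Pd\|=\sqrt{m/N}\,\|d\|$. ∎

By Markov's inequality, with probability at least 0.995,

$$\|\Pi\xi\|^2\le200\,\sigma^2m. \tag{7}$$

*Proposition 2:* Let $(\Omega,\bar u)$ be $\kappa$-stable, $\beta=\infty$ and $\lambda=\lambda_*:=\kappa/(\gamma\sigma\sqrt m)$. On the event (7), every solution satisfies $\|H(u-\bar u)\|\le C\kappa\sigma\sqrt m$.

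*Proof:* Put $\varrho=\|\Pi(u-\bar u-\xi)\|$. Comparing $u$ with $\bar u$ gives $R(u)-R(\bar u)\le\frac\lambda2(\|\Pi\xi\|^2-\varrho^2)$. By (6) with $d=H(u-\bar u)$,

$$\|H(u-\bar u)\|\le\frac{\kappa}{2\sigma\sqrt m}\big(\|\Pi\xi\|^2-\varrho^2\big)+\kappa\|H\|\big(\varrho+\|\Pi\xi\|\big).$$

Maximize over $\varrho$ and use (7). ∎

### C. The effect of freeing a few blocks

We use Gaussian concentration [3, Theorems 5.5 and 5.6]. If $f$ is $\Lambda$-Lipschitz, then for $a\in\mathbb R$ and $y\ge0$,

$$\mathbb E\exp\big(a(f(\xi)-\mathbb Ef)\big)\le\exp(a^2\sigma^2\Lambda^2/2),\qquad \Pr\{f(\xi)>\mathbb Ef+y\sigma\Lambda\}\le\exp(-y^2/2). \tag{8}$$

The next proof compares the minimum of a convex function with its Gibbs integrals, a device familiar from simulated annealing [10].

*Proposition 3:* Let $F(\xi,v)\ge0$ be convex in $v\in\mathbb R^k$ and $\Lambda$-Lipschitz in $\xi$. Then

$$\mathbb E\inf_vF\ge\inf_v\mathbb EF-\sigma\Lambda\sqrt{8k\ln2}.$$

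*Proof:* Fix $a>0$ and a closed ball $B$ centered at zero. Let $F_*=\min_BF$ be attained at $v_*$, and put

$$I(a)=\int_B\exp(-aF)\,dv,\qquad\bar I(a)=\int_B\exp(-a\mathbb EF)\,dv.$$

The substitution $v\mapsto(v+v_*)/2$ and convexity give $I(2a)\ge2^{-k}\exp(-aF_*)I(a)$. Jensen's inequality for the probability density proportional to $\exp(-a\mathbb EF)$ gives $\mathbb E\ln I(a)\ge\ln\bar I(a)$. By (8),

$$\mathbb E\ln I(2a)\le\ln\mathbb EI(2a)\le2a^2\sigma^2\Lambda^2-a\inf_v\mathbb EF+\ln\bar I(a).$$

Hence $\mathbb EF_*\ge\inf_v\mathbb EF-2a\sigma^2\Lambda^2-(k\ln2)/a$. Optimize over $a$, let $B$ increase to $\mathbb R^k$, and use dominated convergence. ∎

Define

$$\varphi(v)=\inf_h\Big\{J(Hh+v)+\frac\lambda2\|\Pi h\|^2\Big\}.$$

This function is nonnegative, even, convex, and 1-Lipschitz for $\|\cdot\|_{2,1}$. The optimal value of (4) is $\varphi(H\xi+H\bar u)$. For a nonempty set $S$ of blocks, let

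$$\Delta_S=\varphi(H\xi)-\inf_{v=v_S}\varphi(H\xi+H\bar u+v).$$

We bound $\Delta_S$ by the symmetry argument behind Anderson's inequality [1]. Gaussian means of the optimal value are also central to the analysis of uniformly convex norms in [11].

*Proposition 4:* The function $\Delta_S$ is $2\Lambda$-Lipschitz in $\xi$, and $\mathbb E\Delta_S\le4\sigma\Lambda\sqrt{|S|}$. Every solution satisfies

$$\|(Hu)_S\|_{2,1}\le\varphi(H\xi+H\bar u)-\varphi(H\xi)+\Delta_S+\eta|S|. \tag{9}$$

*Proof:* The Lipschitz bound follows from (3). For fixed $w$, evenness and the symmetry of $\xi$ give $\mathbb E\varphi(H\xi+w)=\mathbb E\varphi(H\xi-w)$. By convexity, this common value is at least $\mathbb E\varphi(H\xi)$. Proposition 3 with $k\le2|S|$ now bounds $\mathbb E\Delta_S$.

For (9), take $v=-(Hu)_S$, and use $h=u-\bar u-\xi$ in the definition of $\varphi$. This gives

$$\varphi(H\xi+H\bar u+v)\le\varphi(H\xi+H\bar u)-\sum_{i\in S}\rho_i((Hu)_i).$$

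Then apply (5). ∎

## III. Error analysis

### A. An image that is erased by the noise

Let $b$ be a power of two with $4\le b\le n/2$. Let $\Omega_0=(n/b)\mathbb Z_n^2$, a lattice of $b^2$ frequencies. The projection $\Pi_0$ onto these frequencies averages an image over its translates by $b\mathbb Z_n^2$.

Let $\psi$ be the Haar wavelet equal to $(-1)^{x_1+x_2}/2$ on $\{0,1\}^2$. Our test image is

$$e(x)=\psi(x)-\psi(x-(b,0)).$$

It has eight nonzero pixels, $\Pi_0e=0$ and $R(e)\ge1$. Let $T$ consist of its two Haar blocks and the 16 gradient blocks on which $D_xe\ne0$. Then $He$ is supported on $T$.

Given a power of two $r$ with $2\le r\le b$, we call the dyadic squares of side $r$ *cells*. The first lemma supplies the mask, a kernel $K$ that certifies stability, and the point spread pattern $s$.

*Lemma 3.1:* For every $C_2\ge64$ there is $C_1\ge1$ with the following property. Let $q\ge1$, $r$ and $b$ be powers of two, and put $\nu=\ln N/\ln(2q)$ and $L=\lceil C_1\nu\rceil$. Suppose that

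$$C_2L^3\le r<2C_2L^3,\qquad qr\le b\le n/(2q). \tag{10}$$

Then there are a mask $\Omega\supseteq\Omega_0$ with $|\Omega\setminus\Omega_0|\le8Lq^2$ and real images $K$, $s$, $\mu$ such that

1) $\Pi K=K$, $\|K\|\le n/q$, $K(0)=1$, and $|K(x)|\le1/576$ for $x\ne0$;
2) $\Pi s=\Pi e$ and $|s|\le\mu/N$ pointwise;
3) $\mu$ is positive and constant on cells, and $\Pi_0\mu\le CL$ pointwise, with $C$ absolute.

*Lemma 3.2:* If a mask admits a kernel $K$ as in 1), then for every $A\ne0$ the pair $(\Omega,Ae)$ satisfies (6) with $\gamma=2$ and $\kappa=272\,n/q$.

The next lemma shows that the noise on $\Omega_0$ can hide the pattern $s$. Put $g=\Pi_0\xi$ and $Z=\sigma bn$.

*Lemma 3.3:* Every image $u$ satisfies $R(\Pi_0u)\le R(u)$. Moreover, let $\mu$ and $s$ be deterministic images such that $\mu$ is positive and constant on cells, $\Pi_0\mu\le\Gamma$ and $|s|\le\mu/N$. Put $\chi=\mu/\Pi_0\mu$. Then $\Pi_0\chi=1$, $\Pi_0(\chi g)=g$, and for all $t\ge0$,

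$$\mathbb ER(\chi g+ts)\le\mathbb ER(g)+C\Big(\frac{t^2\Gamma^2}Z+\frac{Z+t\Gamma}r\Big). \tag{11}$$

*Theorem 3.4:* There is $C_0$, depending only on $\tau$, with the following property. Let $q\ge1$ and $b$ be powers of two, put $\nu=\ln N/\ln(2q)$, and suppose that

$$C_0\nu^3q\le b\le n/(2q).$$

Then there is a mask with $b^2\le m\le2b^2$ and, for each $\sigma>0$, a number $t\ge c\,\nu^{-2}\sigma\sqrt{Nm}$, such that the following hold for every image $\bar u=Ae$ with $A\ge t$.

1) The pair $(\Omega,\bar u)$ is $\kappa$-stable with $\kappa=272\,n/q$.
2) If $\min\{\lambda,\beta\}\ge C_0\nu^2\sigma^{-1}\sqrt{N/m}$, then with probability at least 0.99 every solution satisfies

$$\|(Hu)_T\|_{2,1}\le\Big(1-\frac{0.99\,t}A\Big)\|(H\bar u)_T\|_{2,1} \tag{12}$$

and

$$\|H(u-\bar u)\|\ge c\,\nu^{-2}\sigma\sqrt{Nm}. \tag{13}$$

Lemma 3.1 is proved in Appendix A, Lemmas 3.2 and 3.3 in Appendix B, and Theorem 3.4 in Appendix C. When $q$ is a fixed positive power of $N$, the number $\nu$ is bounded and no logarithm is lost.

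*Corollary 3.5:* Fix $0<\epsilon<1/2$. There are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$ and $\tau$, such that the following holds for $N\ge C_\epsilon$. For every power of four $m_0\in[N^\epsilon,N^{1-\epsilon}]$ and every $\sigma>0$, there is a $\kappa$-stable pair with $m_0\le m\le2m_0$ for which, whenever $\min\{\lambda,\beta\}\ge C_\epsilon\sigma^{-1}\sqrt{N/m}$, with probability at least 0.99 every solution satisfies

$$\|H(u-\bar u)\|\ge c_\epsilon\,\kappa\sigma\sqrt m\cdot\min\{\sqrt m,\sqrt{N/m}\}. \tag{14}$$

*Proof:* Put $b=\sqrt{m_0}$ and $\nu_0=4/\epsilon$. Let $q$ be the largest power of two not exceeding $\min\{b/(C_0\nu_0^3),\,n/(2b)\}$. Both $b$ and $n/b$ are at least $N^{\epsilon/2}$, so $q\ge N^{\epsilon/4}$ for large $N$. Hence $\nu\le\nu_0$, and Theorem 3.4 applies. Now use (13), $\sqrt N=\kappa q/272$, and the definition of $q$. ∎

For example, take $m\asymp\sqrt N$ and $A=t$. Then $\kappa\asymp N^{1/4}$, which by Proposition 1 is the best order possible with this many samples. The image has amplitude at least $c\sigma N^{3/4}$, and Proposition 2 recovers it with error $O(\sigma N^{1/2})$. For large $\lambda$ and $\beta$, inequality (12) leaves at most 1% of its strength on $T$.

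### B. A matching upper bound

*Theorem 3.6:* Let $(\Omega,\bar u)$ be $\kappa$-stable and let $\min\{\lambda,\beta\}\ge\sigma^{-1}\sqrt{N/m}$. With probability at least 0.99, every solution satisfies

$$\|H(u-\bar u)\|\le C\,\kappa\sigma\sqrt m\cdot\min\{\sqrt m,\sqrt{N/m}\,\ln N\}. \tag{15}$$

The proof is in Appendix D. The first term of the minimum comes from the quotient argument of [4], [15]. Corollary 3.5 shows that white noise attains it for $N^\epsilon\le m\le\sqrt N$. The second term uses the randomness of the noise, and shows that the loss decreases again for larger $m$. Note that (15) compares the error with the guarantee $\kappa\sigma\sqrt m$ of Proposition 2. For a particular image, the error at the best $\lambda$ may be smaller than that guarantee.

## IV. Conclusion

Insensitivity to large $\lambda$ is not a general property of the TVL1-L2 model, even for white noise and stably recoverable images. For $N^\epsilon\le m\le N^{1-\epsilon}$, the worst-case loss against the tuned guarantee is $\min\{\sqrt m,\sqrt{N/m}\}$. This is sharp up to a constant when $m\le\sqrt N$, and up to a factor $\ln N$ otherwise. We do not know whether that logarithm is needed.

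At a fixed sampling ratio, Theorem 3.6 limits the loss to $O(\ln N)$ for every stable pair. This is consistent with the experiment in [16], where $\sqrt{N/m}\approx3.3$, although we have not verified (6) for the phantom used there. Our examples are asymptotic and their masks are not radial. Whether a polynomial loss occurs for equally spaced radial lines remains open.

## Appendix A: Proof of Lemma 3.1

Random dilations and flat frequency windows are used below in the manner of sparse Fourier algorithms [9]. Put $\varepsilon_0=1/576$ and $Q=n/(2qr)$. By (10), $Q$ is an integer, $Q\ge q$ and $\nu\ge2$.

**The mask.** For $l=1,\dots,L$, choose independently $\theta_l$ uniformly from $\mathbb Z_n^2$ and $a_l$ uniformly from the $Q$ odd integers in $[1,2Q]$. Multiplication by $a_l$ is an automorphism of $\mathbb Z_n$. Let

$$B_l=\theta_l+a_l\{j\in\mathbb Z^2:\|j\|_\infty<q\},$$

and define $B_l'$ in the same way with $2q$ in place of $q$. Set $\Omega=\Omega_0\cup\bigcup_l(B_l\cup-B_l)$. Then $|\Omega\setminus\Omega_0|\le8Lq^2$.

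Given the $a_l$, two of the $2L$ sets $\pm B_l'$ meet only if $\theta_l\pm\theta_{l'}$ with $l\ne l'$, or $2\theta_l$, lies in a prescribed set of at most $(16q^2)^2$ points. This has probability at most $1024q^4/N\le256/r^2$. Hence these sets are pairwise disjoint, except with probability at most $512L^2/r^2\le1/4$.

**The kernel.** For $k\in\{q,2q\}$, consider the Fejér kernel

$$F_k(y)=\frac1k\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\exp(2\pi\mathrm ijy/n).$$

It satisfies $F_k(0)=1$, $\sum_yF_k(y)=n/k$ and $0\le F_k(y)\le\min\{1,(n/(2k|y|))^2\}$. Define

$$K(x)=\frac1L\sum_lF_q(a_lx_1)F_q(a_lx_2)\cos(2\pi\theta_l\cdot x/n).$$

Then $\Pi K=K$, $K(0)=1$ and $\|K\|\le\sum_yF_q(y)^2\le n/q$. For $x\ne0$ the summands are independent, centered and bounded by one. Hoeffding's inequality gives

$$\Pr\{|K(x)|>\varepsilon_0\}\le2\exp(-\varepsilon_0^2L/2). \tag{16}$$

We show that these probabilities sum to at most $1/4$ when $C_1$ is large. If $q<q_0:=512\cdot24^2$, then $L\ge C_1\ln N/\ln(2q_0)$, and (16) suffices.

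Assume now that $q\ge q_0$. Put $\delta=24/q$ and $P(y)=\Pr\{|a_1y|\le\delta n\}$. We claim that

$$\#\{y\in\mathbb Z_n:P(y)\ge\alpha\}\le Cr\alpha^{-4}\qquad\text{for }8\delta\le\alpha\le1. \tag{17}$$

This is a recurrence estimate of Vinogradov type (compare [8, Section 3]), and we include a proof.

Let $P(y)\ge\alpha$, and call $i\in\{1,\dots,Q\}$ good if $|(2i-1)y|\le\delta n$. There are at least $\alpha Q\ge2$ good indices, so two of them differ by some $k$ with $1\le k\le2/\alpha$. Put $h=|2ky|/n$, so that $h\le2\delta$.

Suppose that $h>0$, and split the indices into $k$ progressions of step $k$. Along each of them, the point $(2i-1)y/n$ moves around $\mathbb R/\mathbb Z$ in steps of length $h$, over a total distance of at most $hQ/k$. It passes through $[-\delta,\delta]$ at most $hQ/k+2$ times. Each passage contains at most $2\delta/h+1\le4\delta/h$ indices. Thus

$$\alpha Q\le4\delta Q+8k\delta/h.$$

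Since $\alpha\ge8\delta$, we get $h\le32\delta/(\alpha^2Q)$, that is, $|2ky|\le Cr\alpha^{-2}$. This bound also holds if $h=0$. There are at most $2/\alpha$ values of $k$, and each map $y\mapsto2ky$ is at most $2k$-to-one. This proves (17).

Let $\ell=\varepsilon_0^3L/16$, and take $C_1$ so large that $\ell\ge3\nu\ge6$. Group the values $P(y)\ge16\delta$ dyadically and apply (17). For the other values use $16\delta\le(2q)^{-1/2}$. This gives

$$\sum_yP(y)^\ell\le Cr+n(2q)^{-\nu/2}=Cr+1. \tag{18}$$

If $|a_lx_j|>\delta n$, then $F_q(a_lx_j)\le\varepsilon_0/4$. Hence $|K(x)|>\varepsilon_0$ requires, for each $j\in\{1,2\}$, at least $\varepsilon_0L/2$ indices $l$ with $|a_lx_j|\le\delta n$. Therefore

$$\Pr\{|K(x)|>\varepsilon_0\}\le2^L\big(P(x_1)P(x_2)\big)^{\varepsilon_0L/4}. \tag{19}$$

Take the geometric mean of (16) and (19), with weight $\varepsilon_0^2/4$ on (19). The resulting bound is at most $2\exp(-\varepsilon_0^2L/5)(P(x_1)P(x_2))^\ell$. By (18), its sum over $x$ is at most $Cr^2\exp(-\varepsilon_0^2L/5)$. Since $r<2C_2L^3$ and $L\ge C_1$, this is at most $1/4$ for large $C_1$.

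We fix an outcome for which 1) holds and the sets $\pm B_l'$ are disjoint.

**The pattern.** The de la Vallée Poussin kernel $V=4qF_{2q}-qF_q$ has coefficient one at $|j|\le q$ and zero at $|j|\ge2q$. Put

$$W(x)=\frac2N\sum_lV(a_lx_1)V(a_lx_2)\cos(2\pi\theta_l\cdot x/n),\qquad s=W*e,$$

where $(W*e)(x)=\sum_{x'}W(x-x')e(x')$. By disjointness, convolution with $W$ leaves the Fourier coefficients on each $\pm B_l$ unchanged. The coefficients of $e$, and hence of $s$, vanish on $\Omega_0$. Thus $\Pi s=\Pi e$.

Let

$$\mu_0(y)=(1+q|y|/n)^{-2},\qquad\mu_1(x)=q^2\sum_l\mu_0(a_lx_1)\mu_0(a_lx_2).$$

Then $|W|\le C\mu_1/N$. Because $a_l\le n/(qr)$, the value of $\mu_1$ changes by a factor of at most 16 when each coordinate of $x$ moves by at most $r$. On each cell, let $\mu$ be a large absolute multiple of the maximum of $\mu_1(x)+\mu_1(x-(b,0))$ over that cell. Then $|s|\le\mu/N$ and $\Pi_0\mu\le C\,\Pi_0\mu_1$.

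Finally, multiplication by $a_l$ permutes $b\mathbb Z_n$. Since $qb\le n/2$, every $y$ satisfies

$$\frac{qb}n\sum_{k\in b\mathbb Z_n}\mu_0(y+k)\le\frac{2qb}n\sum_{j\ge0}\Big(1+\frac{jqb}n\Big)^{-2}\le3.$$

Hence $\Pi_0\mu_1\le9L$, which completes 2) and 3). ∎

## Appendix B: Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2:* We adapt the coherence argument of [6]. Write $d=(z;w_1;w_2)$. Let $E$ be $K$ with its value at the origin set to zero. Then $\|E\|_\infty\le\varepsilon_0=1/576$, and every image $f$ satisfies

$$f=K*f-E*f,\qquad\|K*f\|_\infty\le\|K\|\,\|\Pi f\|.$$

In particular, $|w_j(x)|\le\|K\|\|\Pi w_j\|+\varepsilon_0\|w_j\|_1$.

Let $\psi_i$ be one of the two wavelets in $e$. Then $\|\psi_i\|_1=2$, and $\langle\psi_i,f\rangle$ is half the value of $D^{(1)}D^{(2)}f$ at one pixel. Every Haar function $\psi_k$ is $2^{-j}$ times a product of two one-dimensional functions of total variation at most 4, with $j\ge1$. Hence $\|D^{(1)}D^{(2)}\psi_k\|_1\le8$, and $|\langle\psi_i,E*\psi_k\rangle|\le4\varepsilon_0$. Taking $f=\Psi z$ gives

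$$|z_i|\le2\|K\|\|\Pi\Psi z\|+4\varepsilon_0\|z\|_1.$$

The set $T$ contains 34 scalar coordinates, and $136\varepsilon_0<1/4$. Therefore

$$\|d_T\|_{2,1}\le68\|K\|\|\mathcal Pd\|+\tfrac14\|d\|_{2,1}.$$

Since $H\bar u=AHe$ is supported on $T$,

$$\|H\bar u+d\|_{2,1}-\|H\bar u\|_{2,1}\ge\|d\|_{2,1}-2\|d_T\|_{2,1}\ge\tfrac12\|d\|-136\frac nq\|\mathcal Pd\|.$$

This is (6). ∎

*Proof of Lemma 3.3:* Translations by $b\mathbb Z_n^2$ preserve total variation, fix the constant function, and permute the wavelets of side at most $b$. By convexity, $\Pi_0$ does not increase the corresponding part of $R$. The larger wavelets are orthogonal to every $b$-periodic image. Hence $R(\Pi_0u)\le R(u)$.

The images $\Pi_0\mu$ and $g$ are $b$-periodic, so $\Pi_0\chi=1$ and $\Pi_0(\chi g)=g$. Also, $\chi$ is constant on cells, and

$$\|\chi\|_1=N,\qquad\chi\ge\mu/\Gamma,\qquad\|\mu\|_1\le N\Gamma.$$

On each cell, the values of $g$ are independent centered Gaussians with standard deviation $\sigma_0=\sigma b/n=Z/N$.

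Call a block *fine* if it belongs to a wavelet supported in one cell, or to a gradient whose three pixels lie in one cell. Call the other blocks *coarse*.

For any image $f$, the coarse Haar blocks contribute at most

$$\tau\Big(\frac1n+3\sum_{2^j>r}2^{-j}\Big)\|f\|_1\le\frac{4\tau}r\|f\|_1$$

to $R(f)$. The coarse gradient blocks contribute at most $4\sum|f(x)|$, where $x$ runs over the border pixels of the cells. These make up a fraction at most $4/r$ of each cell. For $f=\chi g+ts$ we have $\mathbb E|f|\le\sigma_0\chi+t\mu/N$ pointwise, and the right side is constant on cells. The expected contribution of all coarse blocks is therefore at most $C(Z+t\Gamma)/r$.

For the fine blocks we use a standard property of Gaussian smoothing. If $Y$ is a centered Gaussian vector with covariance at least $a^2I$, where $a>0$, then

$$\mathbb E\|Y+y\|\le\mathbb E\|Y\|+\|y\|^2/(2a). \tag{20}$$

Indeed, write $Y=aG+Y'$ with $G$ standard and independent of $Y'$. The function $y\mapsto\mathbb E\|Y+y\|$ is smooth and even. Integration by parts in $G$ bounds its second derivative in any unit direction by $1/a$. Taylor's formula at zero gives (20).

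A fine Haar coefficient of $g$ has variance $\sigma_0^2$. A fine gradient of $g$ has a covariance matrix with eigenvalues $\sigma_0^2$ and $3\sigma_0^2$. So (20) applies in each cell with $a=\sigma_0\chi$.

The expected fine part of $R(g)$ is the same in every cell, and $\chi$ has mean one. Hence the first terms in (20) sum to at most $\mathbb ER(g)$. By Bessel's inequality and $\|D^{(j)}\|\le2$, applied in each cell, the second terms sum to at most

$$\frac{(8+\tau)t^2}{2\sigma_0}\sum_x\frac{s(x)^2}{\chi(x)}\le\frac{Ct^2\Gamma\|\mu\|_1}{\sigma_0N^2}\le\frac{Ct^2\Gamma^2}Z.$$

This proves (11). ∎

## Appendix C: Proof of Theorem 3.4

We choose constants in the following order: a small $c_1\le1$, a large $C_2\ge64$, the constant $C_1$ of Lemma 3.1, and finally $C_0$. Until the last paragraph, unnumbered constants do not depend on these choices.

Let $L=\lceil C_1\nu\rceil$, and let $r$ be the power of two in $[C_2L^3,2C_2L^3)$. For large $C_0$, the hypothesis implies (10). Take $\Omega$, $s$ and $\mu$ from Lemma 3.1, and $\chi$ from Lemma 3.3. Then $b^2\le m\le b^2+8Lq^2\le2b^2$, and assertion 1) follows from Lemma 3.2. Set

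$$t=c_1Z/L^2.$$

**A competitor.** Define

$$\zeta=(\Pi-\Pi_0)(\xi-\chi g),\qquad u^\circ=\chi g+ts+\zeta.$$

Then $\Pi u^\circ=\Pi(\xi+te)$ and $\Pi_0u^\circ=g$. By Lemma 3.3, the random variable $X=R(u^\circ)-R(g)$ is nonnegative. The image $(A-t)e+u^\circ$ fits the data exactly, so

$$\varphi(H\xi+H\bar u)\le(A-t)R(e)+R(g)+X. \tag{21}$$

Let $f$ be a Fourier basis vector, so that $|f|=1/n$ pointwise. Then $\langle\chi g,f\rangle=\langle\xi,\Pi_0(\chi f)\rangle$, and $|\Pi_0(\chi f)|\le(\Pi_0\chi)/n=1/n$. Each Fourier coefficient of $\chi g$ therefore has second moment at most $\sigma^2$. Hence $\mathbb E\|\zeta\|^2\le32\sigma^2Lq^2$. By (3) and $q\le b/r$, we get $\mathbb ER(\zeta)\le CZ\sqrt L/r$. Together with (11), this gives

$$\mathbb EX\le C\Big(\frac{t^2L^2}Z+\frac{Z\sqrt L+tL}r\Big). \tag{22}$$

**The cost of the noise alone.** For any $h$, (5), Lemma 3.3 and (3) give

$$J(H(h+\xi))\ge R(\Pi_0h+g)-2N\eta\ge R(g)-\Lambda\|\Pi h\|-2N\eta.$$

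Adding $\frac\lambda2\|\Pi h\|^2$ and minimizing, we obtain

$$\varphi(H\xi)\ge R(g)-\frac{\Lambda^2}{2\lambda}-2N\eta. \tag{23}$$

**Conclusion.** Insert (21) and (23) into (9) with $S=T$. Every solution satisfies

$$\|(Hu)_T\|_{2,1}\le(A-t)R(e)+X+\Delta_T+CN(\lambda^{-1}+\beta^{-1}). \tag{24}$$

Here $\Delta_T\ge0$, since $v=-H\bar u$ is allowed in its definition. By Proposition 4, $\mathbb E\Delta_T\le C\sigma n\le CZ/r$. With (22) and $r\ge C_2L^3$, this yields

$$\mathbb E(X+\Delta_T)\le C\Big(c_1+\frac1{c_1C_2}\Big)t.$$

Choose $c_1$ and then $C_2$ so that the right side is at most $t/20000$. By Markov's inequality, $X+\Delta_T\le t/200$ with probability at least 0.99.

Now $c_1$, $C_2$ and $C_1$ are fixed, and $t\ge c\nu^{-2}\sigma\sqrt{Nm}$. By the hypothesis on $\lambda$ and $\beta$, the last term of (24) is at most $C\sigma\sqrt{Nm}/(C_0\nu^2)$. This is at most $t/200$ for large $C_0$. Since $R(e)\ge1$ and $\|(H\bar u)_T\|_{2,1}=AR(e)$, we obtain (12). Finally, $T$ has 18 blocks, so

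$$\sqrt{18}\,\|H(u-\bar u)\|\ge\|(H\bar u)_T\|_{2,1}-\|(Hu)_T\|_{2,1}\ge0.99\,t.$$

This gives (13). ∎

## Appendix D: Proof of Theorem 3.6

By Proposition 4 and (8), for a set $S$ of $k$ blocks, the inequality

$$\Delta_S\le4\sigma\Lambda\sqrt k+2\sigma\Lambda\sqrt{8k\ln(2N)} \tag{25}$$

fails with probability at most $(2N)^{-4k}$. There are at most $(2N)^k$ such sets. With probability at least 0.99, therefore, (7) holds and (25) holds for all nonempty $S$. We work on this event. Let $u$ be a solution, and put $h=u-\bar u$.

The function $u\mapsto J(Hu)$ is $\Lambda$-Lipschitz, so the optimality condition of (4) gives $\|\Pi(h-\xi)\|\le\Lambda/\lambda\le C\sigma\sqrt m$. By (7),

$$\|\mathcal PHh\|=\|H\Pi h\|\le C\sigma\sqrt m. \tag{26}$$

**The first bound.** The image $\bar u+\Pi\xi$ fits the data exactly. Comparing $u$ with it, and using (3), (5) and the hypothesis on $\beta$, we get

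$$R(u)-R(\bar u)\le\Lambda\|\Pi\xi\|+2N\eta\le C\sigma\sqrt{Nm}.$$

By Proposition 1, $\gamma\le\kappa\sqrt{m/N}$. Hence (6) with $d=Hh$, together with (26), gives $\|Hh\|\le C\kappa\sigma m$.

**The second bound.** We have $\varphi(H\xi+H\bar u)-\varphi(H\xi)\le R(\bar u)$ and $\eta\le C\sigma$. By (9) and (25), every set $S$ of blocks satisfies

$$\|(Hu)_S\|_{2,1}\le R(\bar u)+a\sqrt{|S|},\qquad a=C\sigma\sqrt{N\ln N}. \tag{27}$$

We claim that there is $v$ with

$$\|v\|_{2,1}\le R(\bar u),\qquad\|v-Hu\|\le C\sigma\sqrt N\ln N. \tag{28}$$

If $R(u)\le R(\bar u)$, take $v=Hu$. Otherwise let $y_1\ge\dots\ge y_{2N}$ be the norms of the blocks of $Hu$, and choose $\vartheta>0$ such that

$$\sum_k\max\{y_k-\vartheta,0\}=R(\bar u).$$

Let $v$ be obtained from $Hu$ by blockwise shrinkage with threshold $\vartheta$. Then $\|v\|_{2,1}=R(\bar u)$, and the blocks of $Hu-v$ have norms $y_k'=\min\{y_k,\vartheta\}$.

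Let $k_0\ge1$ be the number of indices with $y_k>\vartheta$. For $k\ge k_0$, (27) gives

$$k\,y_k'\le\sum_{j\le k}y_j'=\sum_{j\le k}y_j-R(\bar u)\le a\sqrt k.$$

For $k<k_0$ we have $y_k'=y_{k_0}'\le a/\sqrt{k_0}$. Thus $y_k'\le a/\sqrt k$ for all $k$, and $\|v-Hu\|^2\le a^2(1+\ln(2N))$. This proves (28).

Apply (6) to $d=v-H\bar u$. The bracket is nonpositive, so $\|d\|\le\kappa\|\mathcal Pd\|$. Using (26), (28) and $\kappa\ge1$, we conclude that

$$\|Hh\|\le\|Hu-v\|+\kappa\big(\|v-Hu\|+\|\mathcal PHh\|\big)\le C\kappa\sigma\sqrt N\ln N.$$

The two bounds together give (15). ∎
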